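# When Does Causal Invariance Make Selection as Fast as Aggregation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial causal knowledge reduces supervised domain adaptation to a choice among $M$ source-trained predictors, each using a different subset of the features. For arbitrary predictors and $n$ target samples, selecting one costs $\sqrt{\log M/n}$, whereas averaging them costs only $\log M/n$. We ask whether causal structure closes this gap when the goal is to match the best invariant predictor.

For the logarithmic loss, we answer this question for every acyclic causal diagram. If the diagram satisfies a condition that we call *union stability*, a rule with no tuning parameters returns a single feature set and has regret $O(\log M/n)$. This covers all diagrams without hidden confounding, and it needs neither linearity nor risk margins. For every other diagram, every rule that returns a feature set has worst-case regret $\Omega(n^{-1/2})$. The fast rate arises because the union of two feature sets can take the place of the average of their predictors. For the squared loss, we prove the fast rate in unconfounded linear structural causal models, and show that it can fail with one confounder or with nonlinear mechanisms.

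## 1 Introduction

When a source domain $P$ and a target domain $Q$ share part of their causal structure, some feature sets $I$ are invariant: the law of $Y$ given $X_I$ is the same in both. Which sets these are depends on which mechanisms have shifted, and this is rarely known. Kostin, Jalaldoust, Bareinboim, Kpotufe and Yang [1] propose to list the sets that could be the best invariant one, train a predictor for each on the source, and combine these candidates with a few labeled target samples.

In their main theorem, causality enters only through the list. The candidates are then treated as arbitrary functions. For arbitrary functions, a *selector*, which returns one candidate, cannot improve on the rate $\sqrt{\log M/n}$ [2]. The procedure of [1] is therefore built around aggregation. An aggregate, however, is in general not the predictor of any feature set, so it does not tell us which features to keep. This suggests the following question.

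> *Can a learner that must return one feature set match the best invariant predictor at the rate of aggregation?*

Consider a disease $Y$ and two equally accurate tests $X_1,X_2$, one of which has drifted in a new hospital. If the drift has size $n^{-1/2}$, we cannot tell which test is affected, and a wrong guess costs $n^{-1/2}$. When the tests are independent given $Y$, we can avoid guessing by keeping both. The set $\{1,2\}$ is not invariant, but a correctly modeled measurement improves even an incorrect posterior, and this improvement pays for the drift. When the tests share a hidden cause, a shift of either test can also change their dependence. The pair may then be worse than either test alone, while the data still do not reveal which one has shifted.

We show that every causal diagram behaves like one of these two cases. We take the diagram and the source distribution as known, and the shifted mechanisms as unknown.

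- **Fast selection.** On union-stable diagrams, a suitably chosen union of two candidates has log-loss regret $O(\log(M/\alpha)/n)$ with probability $1-\alpha$ (Theorem 3.1). The mechanisms and their shifts are unrestricted, apart from overlap and bounded loss differences.
- **A complete converse.** On every other diagram, all selectors have regret $\Omega(n^{-1/2})$, even if they may return any of the $2^d$ feature sets and only two mechanisms shift (Theorem 3.2). No intermediate rate occurs (Corollary 3.4).
- **Linear regression.** In unconfounded linear models, the same rule attains the fast rate for the squared loss (Theorem 4.1). Under additive shifts it matches the best invariant predictor with no remainder, using a number of samples that does not depend on the shift strength (Corollary 4.2).

### 1.1 Related work

**Invariant feature sets.** The best invariant set in an unconfounded model is the stable blanket of [7], whose population optimality is studied further in [8]. With hidden variables there can be several maximal invariant sets [10], and Xiang [9] gives conditions for uniqueness under a given shift. These graphical results concern population predictors. Our condition governs a statistical rate when the shift is unknown.

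**Supervised domain adaptation.** The closest work is [1]. Its bound contains a margin term that can be as large as a constant multiple of the excess risk of the best candidate. This term is small when that candidate is nearly optimal on the target or the margins are large. The bound also requires $n\gtrsim d\log d$. Our guarantees need none of these conditions. Our benchmark is the best *invariant* candidate, while that of [1] is the best candidate. Ha and Chen [11] obtain fast rates for structured linear shifts by fine-tuning, and Eastwood et al. [12] refit unstable features using their conditional independence from stable ones. Both modify the source predictors.

**Selection and aggregation.** Slow rates for selectors, and more generally for nonconvex classes, are classical [2, 6]. Our two-step rule is modeled on Audibert's star algorithm [3], and its analysis on the offset inequalities of [4, 5]. Those methods form convex combinations of predictors. To our knowledge, replacing the combination by a union of feature sets is new, as is the characterization of when this works. We also borrow three tools: the district factorization of Tian and Pearl [14], the fact that a prior-to-posterior ratio has mean at most one even under a wrong prior [13], and parity constructions on bidirected trees [15].

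## 2 Setting

### 2.1 Causal model and shifts

Let $G$ be an acyclic diagram with directed and bidirected edges on the features $X_1,\dots,X_d$ and the label $Y$. The source $P$ is generated by a structural causal model (SCM) compatible with $G$. That is, each variable is a function of its parents and of some independent exogenous variables, and two variables may share an exogenous variable only if a bidirected edge joins them.

The target $Q$ is obtained by replacing the functions of the features in a *shift set* $S\subseteq[d]$ with arbitrary functions of the same arguments. The learner knows $G$, $P$ and a family $\mathcal S\ni S$. It observes $n$ i.i.d. labeled samples from $Q$, whose empirical mean we write as $\widehat{\mathbb E}$.

Add a vertex $s$ with an arrow into each member of $S$. A set $I\subseteq[d]$ is *separating* if it d-separates $Y$ from $s$. Separating sets are those whose invariance is guaranteed by the diagram, and they form our benchmark. We assume that at least one exists.

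### 2.2 Selectors and regret

Until Section 4, the variables take values in finite sets, whose sizes play no role in the bounds. We call $(P,Q)$ *admissible* if it is as above and $Q\ll P$. For $I\subseteq[d]$, put
$$p_I(y\mid x)=P(y\mid x_I),\qquad \ell_I=-\log p_I(Y\mid X),\qquad L_Q(I)=\mathbb E_Q\ell_I .$$
A *selector* is any rule, possibly randomized, that returns a set $\hat I\subseteq[d]$. Its regret is
$$\operatorname{Reg}(\hat I)=L_Q(\hat I)-L^\star,\qquad L^\star=\min_{I\text{ separating}}L_Q(I).$$
The regret of a general predictive distribution is defined in the same way. If a vertex set $A$ contains $Y$, then $p_A$, $\ell_A$ and $L_Q(A)$ refer to its features.

### 2.3 Blocks and candidates

We write $\operatorname{An}(A)$ for $A$ together with its ancestors, and call $A$ *ancestral* if $A=\operatorname{An}(A)$. The *districts* of $A$ are the bidirected-connected components of the subgraph induced on $A$.

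A *block of* an ancestral set $A\ni Y$ is a district of $A$ that contains $Y$ or a child of $Y$. A *block* is a block of some such set. The *closure* of a block $\Gamma$ is $\overline\Gamma=\operatorname{An}(\Gamma\cup\{Y\})$. Let $A^\circ\subseteq A$ be the union of the closures of the blocks of $A$. Passing from $A$ to $A^\circ$ only removes features that the predictor ignores.

The sufficient invariance collection $\mathcal I_{\mathcal S,G}$ of [1] consists of the sets that are maximal separating sets for some $S\in\mathcal S$. Our candidates are
$$\mathcal C=\{(I\cup\{Y\})^\circ: I\in\mathcal I_{\mathcal S,G}\},\qquad M=|\mathcal C|\le|\mathcal I_{\mathcal S,G}|.$$

**Lemma 2.1.** *The family $\mathcal C$ is well defined. It contains a set $A^\star$ whose blocks avoid $S$ and which satisfies $L_Q(A^\star)=L^\star$. If $\mathcal S=2^{[d]}$, then $\mathcal C$ consists of all nonempty unions of closures of blocks.*

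The following property decides the rate of selection.

**Definition 2.2.** The diagram $G$ is *union-stable* if, for all blocks $\Gamma_0,\Gamma_1,\dots,\Gamma_r$,
$$\Gamma_0\subseteq\overline\Gamma_1\cup\dots\cup\overline\Gamma_r\quad\Longrightarrow\quad\Gamma_0\subseteq\overline\Gamma_i\ \text{ for some }i\ge1 .$$

Without bidirected edges all blocks are singletons, so every DAG is union-stable. More generally, it suffices that in each district of $G$ the vertices outside $\operatorname{An}(Y)$ are totally ordered by ancestry. In that case a closure containing the last such vertex of a block contains the whole block. The diagrams
$$Y\to X_1\leftrightarrow X_2\leftarrow Y\qquad\text{and}\qquad X_1\leftrightarrow Y\leftrightarrow X_2$$
are not union-stable.

## 3 Main results

All proofs are in Appendix A.

### 3.1 Selection procedure

The procedure takes an empirical risk $\widehat L$ and a pseudometric $\operatorname{dist}$ on feature sets.

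> **Algorithm 1 (Selection by unions).**
>
> **Step 0: Penalize.** For each $E\in\mathcal C$, compute
> $$\Psi(E)=\max_{F\in\mathcal C}\Big\{\widehat L(E\cup F)-\widehat L(F)+\operatorname{dist}(E\cup F,F)^2\Big\}.$$
> **Step 1: Choose.** Let $E_1$ minimize $\widehat L(E)+\tfrac12\Psi(E)$ over $E\in\mathcal C$.
>
> **Step 2: Enlarge.** Let $E_2$ minimize $\widehat L(E_1\cup E)+\tfrac12\Psi(E)$ over $E\in\mathcal C$.
>
> **Return** $\hat A=E_1\cup E_2$.

A candidate is penalized if adding it to another candidate changes the predictions without a corresponding improvement. When $\mathcal S=2^{[d]}$, the output is itself a candidate by Lemma 2.1.

For the logarithmic loss we use
$$\widehat L(I)=\widehat{\mathbb E}\ell_I,\qquad \operatorname{dist}(I,J)^2=\widehat{\mathbb E}\rho(\ell_I-\ell_J),\qquad \rho(u)=2\log\cosh(u/2).$$
Since $u+\rho(u)=2\log\frac{1+e^u}{2}$, the penalty becomes
$$\Psi(E)=\frac2n\max_{F\in\mathcal C}\ \log\prod_{i=1}^n\frac12\left(1+\frac{p_F(Y_i\mid X_i)}{p_{E\cup F}(Y_i\mid X_i)}\right),\tag{1}$$
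where $(X_i,Y_i)$ is the $i$th sample. The algorithm needs no confidence level and no constants as input.

### 3.2 Selection guarantee

**Assumption 3.1.** For all $I,J\subseteq[d]$, we have $|\ell_I-\ell_J|\le B$ almost surely under $Q$.

**Theorem 3.1 (Fast selection).** *Let $G$ be union-stable, and let $(P,Q)$ be admissible and satisfy Assumption 3.1. For every $n\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\operatorname{Reg}(\hat A)+\frac1{18}\,\mathbb E_Q\,\rho(\ell_{\hat A}-\ell_{A^\star})\ \le\ 46(B+2)\,\frac{\log(2M^2/\alpha)}{n}.$$

The second term is nonnegative. It shows that the output can differ substantially from the best invariant predictor only by outperforming it. Integrating the tail bound gives
$$\mathbb E\operatorname{Reg}(\hat A)\le46(B+2)\,\frac{1+\log(2M^2)}{n}.$$

The causal structure enters through one inequality.

**Lemma 3.1 (Adding an invariant set).** *If $G$ is union-stable and $(P,Q)$ is admissible, then every $F\in\mathcal C$, invariant or not, satisfies*
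$$\mathbb E_Q\left[\frac{p_F(Y\mid X)}{p_{F\cup A^\star}(Y\mid X)}\right]\le1 .$$

By Jensen's inequality, this implies
$$L_Q(F\cup A^\star)+\mathbb E_Q\rho(\ell_{F\cup A^\star}-\ell_F)\le L_Q(F).$$
Thus a union with $A^\star$ gains a squared distance. In aggregation, a gain of this kind comes from averaging and the curvature of the loss.

### 3.3 Lower bounds

In this subsection $\mathcal S=2^{[d]}$. We first show that no selector can dispense with union stability.

**Theorem 3.2 (Slow selection).** *Suppose that $G$ is not union-stable. There is a source $P$ with the following property. For every $n$ and every selector, some admissible target with $|S|\le2$ satisfies Assumption 3.1 with $B=d+3$ and*
$$\Pr\Big(\operatorname{Reg}(\hat I)\ge\frac1{10\sqrt n}\Big)\ge\frac13 .$$
*Under this target, every feature set has nonnegative regret.*

For union-stable diagrams, Theorem 3.1 is nearly optimal even among algorithms that are not selectors. Let $w$ be the largest size of a family of blocks in which no member lies in $\operatorname{An}(Y)$ or in the closure of another member. In a DAG, this is the largest number of children of $Y$ of which none is an ancestor of another.

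**Proposition 3.3 (All algorithms).** *Let $G$ be union-stable. Then $\log M\le w\log(d+1)$. Moreover, every algorithm has expected regret at least $w/(288n)$ on some admissible pair that satisfies Assumption 3.1 with $B=w/\sqrt n$.*

For constant $B\ge1$ and $n\ge w^2\ge1$, the upper and lower bounds differ by a factor $O(\log(d+1))$. They match up to constants for DAGs in which no child of $Y$ is an ancestor of another, since then $M=2^w$.

**Corollary 3.4 (Dichotomy).** *Fix $G$ with $M\ge2$, and fix $B\ge d+3$. Over admissible pairs satisfying Assumption 3.1,*
$$\inf_{\text{selectors}}\ \sup_{(P,Q)}\ \mathbb E\operatorname{Reg}(\hat I)=\begin{cases}\Theta(n^{-1})&\text{if }G\text{ is union-stable},\\[2pt] \Theta(n^{-1/2})&\text{otherwise}.\end{cases}$$

Aggregation attains $O(\log M/n)$ on every diagram [2]. Averaging is therefore needed for the fast rate exactly when $G$ is not union-stable.

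## 4 Selection under the squared loss

We now write $R_D(h)=\mathbb E_D(Y-h(X))^2$, and $\|\cdot\|_D$ for the norm of $L_2(D)$.

### 4.1 Selection bound for linear SCMs

Let $G$ be a DAG, and let the source law of $V=(X,Y)$ be given by
$$V_v=\sum_{u\in\operatorname{Pa}(v)}b_{vu}V_u+U_v,$$
with independent centered noises of variances $\sigma_v^2>0$. Let $h_I$ be the best linear predictor of $Y$ from $X_I$ under $P$, and set $R^\star=\min_{I\text{ separating}}R_Q(h_I)$.

The shifted mechanisms may be nonlinear, and overlap is not needed. We assume only that
$$\|a^\top V\|_{\psi_2(Q)}\le K\|a^\top V\|_Q<\infty\qquad\text{for all }a.\tag{2}$$

We first discard each candidate $F$ with $|\widehat R_Q(h_F)-R_P(h_F)|>\frac14R_P(h_F)$. We then run Algorithm 1 on the remaining candidates with
$$\widehat L(I)=\widehat R_Q(h_I),\qquad\operatorname{dist}(I,J)^2=\tfrac16\widehat{\mathbb E}(h_I-h_J)^2 .$$
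If no candidate remains, the output is arbitrary.

**Theorem 4.1.** *Let $\Lambda=\log(12M^2/\alpha)$. There is a universal constant $C$ such that, if $n\ge CK^4\Lambda$, then with probability at least $1-\alpha$,*
$$R_Q(h_{\hat A})+\frac1{216}\|h_{\hat A}-h_{A^\star}\|_Q^2\ \le\ R^\star+CK^4\sigma_Y^2\,\frac\Lambda n .$$

The bound involves no margin and no condition number, and it depends on $d$ only through $M$.

### 4.2 Additive shifts

Suppose, as in [1], that the target replaces $U$ by $U+tW$, where $W$ is independent of $U$ and supported on $S$. If $U$ and $W$ each satisfy the analogue of (2), then (2) holds with a constant that does not depend on $t$.

Let $\gamma$ be the smallest nonzero value of $\|h_{E\cup F}-h_A\|_P^2$ over $E,F,A\in\mathcal C$. (If there is none, all these predictors coincide.) This quantity is determined by the source.

**Corollary 4.2.** *There is a universal constant $C'$ such that, if $n\ge C'K^4\sigma_Y^2\Lambda/\gamma$, then for every $t$ we have $R_Q(h_{\hat A})\le R^\star$ with probability at least $1-\alpha$.*

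The corresponding result of [1] asks for $n\gtrsim\log M/t^2$, and its bound is the risk of the worst invariant candidate.

The toy model of [1] illustrates the difference. There $R^\star=1/2$, and the predictor using all features has risk $1/3+t^2/9$. At $t^2=3/2+n^{-1/2}$ the margin is $1/(9\sqrt n)$. By the central limit theorem, empirical risk minimization incurs this regret with probability bounded away from zero. Our selector attains risk at most $1/2$ with $O(\log(1/\alpha))$ samples, uniformly in $t$.

### 4.3 The role of the assumptions

Neither unconfoundedness nor linearity of the source can be dropped from Theorem 4.1. In the next statement, $h_I=\mathbb E_P[Y\mid X_I]$.

**Proposition 4.3.** *There is a constant $c>0$ such that, in each setting below, for every $n$ and every selector, some pair $(P,Q)$ gives $R_Q(h_{\hat I})\ge R^\star+c/\sqrt n$ with probability at least $1/4$:*

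1. *linear Gaussian models on $Y\to X_1\leftrightarrow X_2\leftarrow Y$;*
2. *nonlinear models with a binary label on a fixed DAG with seven features.*

By the second part, Theorem 3.1 does not extend to all proper losses.

## 5 Outlook

Causal knowledge does more than shorten the list of candidates. It constrains how the candidates improve one another, and on union-stable diagrams this makes averaging unnecessary.

Our results assume a known diagram and unlimited source data, and relaxing either assumption remains open. We have also not classified confounded diagrams for linear regression, nor closed the logarithmic gap in Proposition 3.3. Finally, Algorithm 1 evaluates $O(M^2)$ predictors, and we do not know whether its guarantee can be attained in time polynomial in $d$.

## Appendix A: Deferred proofs

### A.1 District factorization and proof of Lemma 2.1

For $D\in\{P,Q\}$ and a vertex set $T$, let
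$$k_T^D(v)=\Pr\big(f_u^D(v_{\operatorname{Pa}(u)},U)=v_u\text{ for all }u\in T\big),$$
where the $f_u^D$ are the structural functions and $U$ collects the exogenous variables. The following facts are immediate from this definition (cf. [14]).

- **(K1)** If $A$ is ancestral, then $D(v_A)=k_A^D(v)$.
- **(K2)** If $T,T'$ are disjoint and no bidirected edge joins them, then $k^D_{T\cup T'}=k^D_Tk^D_{T'}$.
- **(K3)** The function $k_T^D$ depends only on the values of $T$ and its parents. If $u\in T$ has no child in $T$, then $\sum_{v_u}k^D_T=k^D_{T\setminus\{u\}}$.
- **(K4)** If $T\cap S=\emptyset$, then $k_T^P=k_T^Q$.

We also use Richardson's separation criterion [16]. Restrict the diagram to $\operatorname{An}(I\cup\{Y,s\})$, and join two vertices whenever they are connected by a path whose inner vertices are all colliders. Then $I$ is separating if and only if it separates $s$ from $Y$ in this undirected graph.

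Put $A=\operatorname{An}(I\cup\{Y\})$. A collider path from $s$ to $Y$ has one of the forms
$$s\to u\leftrightarrow\dots\leftrightarrow c\leftarrow Y,\qquad s\to u\leftrightarrow\dots\leftrightarrow Y,$$
with $u\in S$, and possibly $u=c$. Hence $s$ and $Y$ are adjacent exactly when a block of $A$ meets $S$. It follows that $A\setminus\{Y\}$ is separating exactly when the blocks of $A$ avoid $S$, and that it is separating whenever $I$ is. In particular, $I\cup\{Y\}$ is ancestral for every maximal separating $I$, so $\mathcal C$ is well defined.

For separating $I$, the risk $L_Q(I)$ is the conditional entropy of $Y$ given $X_I$ under $Q$. This does not increase as $I$ grows, so $L^\star$ is attained at a maximal separating set $A\setminus\{Y\}$. The set $A^\star=A^\circ$ has the same blocks as $A$. By (K1)–(K3), both $p_A$ and $p_{A^\star}$ are proportional, as functions of $y$, to the product of $k_\Gamma^P$ over these blocks. Thus $L_Q(A^\star)=L^\star$.

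Finally, let $A$ be a nonempty union of closures. Every block contained in $A$ lies in a block of $A$, so $A^\circ=A$. Let $S$ consist of the features outside the blocks of $A$. Then $A\setminus\{Y\}$ is separating. Any maximal separating superset $A'\setminus\{Y\}$ has blocks that avoid $S$, so $A'$ has the same blocks as $A$. Hence $(A')^\circ=A$, and $A\in\mathcal C$ when $\mathcal S=2^{[d]}$. ∎

### A.2 Proof of Lemma 3.1

Let $H=F\cup A^\star$. Both $F$ and $A^\star$ are unions of closures. By union stability, each block of $H$ that is not contained in $F$ is contained in $A^\star$. It is then a block of $A^\star$, and so it avoids $S$.

With the convention $0/0=0$, define
$$\lambda(x,y)=\prod_{\substack{\Gamma\text{ block of }H\\ \Gamma\not\subseteq F}}\frac{k^D_\Gamma}{k^D_{\Gamma\cap F}},\qquad g^D(x)=\prod_{\substack{\Gamma\text{ district of }H\\ \Gamma\text{ not a block}}}\frac{k^D_\Gamma}{k^D_{\Gamma\cap F}} .$$
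By (K4), $\lambda$ does not depend on $D$. By (K3), $g^D$ does not depend on $y$. Write the features in $H$ as $x=(x_F,z)$. Then (K1) and (K2) give
$$D(x,y)=D(x_F,y)\,g^D(x)\,\lambda(x,y),\qquad D\in\{P,Q\}.\tag{3}$$

We claim that
$$\sum_zg^Q(x_F,z)\,\lambda(x_F,z,y')\le1\qquad\text{for all }x_F,y'.\tag{4}$$
Since $F$ is ancestral, the denominators do not depend on $z$. If one of them vanishes, the sum is zero. Otherwise, sum out the vertices of $H\setminus F$ in reverse topological order. At each step the current vertex has no remaining child, so (K3) removes it from its own district and leaves the other factors unchanged. At the end each numerator equals its denominator. This proves (4).

Let $N(x)=\sum_{y'}p_F(y'\mid x)\lambda(x,y')$. Equation (3) for $P$ shows that $p_F/p_H=N/\lambda$ on the support of $P$, and hence on that of $Q$. Using (3) for $Q$ and then (4),
$$\mathbb E_Q\frac{p_F}{p_H}\le\sum_{x_F,y}Q(x_F,y)\sum_{y'}P(y'\mid x_F)\sum_zg^Q(x_F,z)\lambda(x_F,z,y')\le1.\qquad∎$$

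### A.3 Proof of Theorem 3.1

We start with a deterministic property of the algorithm.

**Lemma A.1.** *For any function $\widehat L$, any pseudometric $\operatorname{dist}$ and any $A\in\mathcal C$,*
$$\widehat L(\hat A)-\widehat L(A)+\tfrac19\operatorname{dist}(\hat A,A)^2\le\Psi(A).$$

*Proof.* Let $J=E_1\cup A$. The definition of $\Psi$ gives
$$\begin{aligned}\operatorname{dist}(\hat A,E_1)^2&\le\widehat L(E_1)-\widehat L(\hat A)+\Psi(E_2),\\ \operatorname{dist}(E_1,J)^2&\le\widehat L(E_1)-\widehat L(J)+\Psi(A),\\ \operatorname{dist}(J,A)^2&\le\widehat L(A)-\widehat L(J)+\Psi(E_1).\end{aligned}$$
Comparing with $A$ in Steps 1 and 2 gives
$$2\widehat L(E_1)+\Psi(E_1)\le2\widehat L(A)+\Psi(A),\qquad \Psi(E_2)-2\widehat L(J)\le\Psi(A)-2\widehat L(\hat A).$$
The three squared distances therefore sum to at most $3[\widehat L(A)-\widehat L(\hat A)+\Psi(A)]$. By the triangle and Cauchy–Schwarz inequalities, $\operatorname{dist}(\hat A,A)^2$ is at most three times their sum. ∎

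**Properties of $\rho$.** The function $\rho$ is even, with $\rho(0)=0$ and $\rho'(u)=\tanh(u/2)$. Since $\rho'(u)/u$ decreases on $(0,\infty)$, so does $\rho(u)/u^2$. Hence $\sqrt\rho$ is subadditive, and Minkowski's inequality shows that $\operatorname{dist}$ is a pseudometric. Integrating $x/(1+x)\le\tanh x\le1$, valid for $x\ge0$, gives
$$\frac{u^2}{2(B+2)}\le\rho(u)\le|u|\qquad\text{for }|u|\le B.\tag{5}$$

**The penalty of $A^\star$.** Let $\Lambda=\log(2M^2/\alpha)$. For $E=A^\star$, Lemma 3.1 and independence show that each product in (1) has mean at most one. By Markov's inequality and a union bound, $\Psi(A^\star)\le2\Lambda/n$ with probability at least $1-Me^{-\Lambda}$.

**From empirical to population risk.** Fix a union $H$ of two candidates, and put
$$u=\ell_H-\ell_{A^\star},\qquad Z=u+\rho(u)/9,\qquad \beta=\frac1{45(B+2)}.$$
By (5), we have $|Z|\le\frac{10}9|u|$ and $Z^2\le\frac52(B+2)\rho(u)$. Thus $\beta|Z|\le1$ and $\beta Z^2\le\rho(u)/18$. Since $e^x\le1+x+x^2$ for $x\le1$,
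$$\log\mathbb E_Qe^{-\beta Z}\le-\beta\big(\mathbb E_QZ-\beta\,\mathbb E_QZ^2\big)\le-\beta\big(\mathbb E_Qu+\tfrac1{18}\mathbb E_Q\rho(u)\big).$$
By Chernoff's bound, with probability at least $1-M^2e^{-\Lambda}$, all such $H$ satisfy
$$\mathbb E_Qu+\tfrac1{18}\mathbb E_Q\rho(u)\le\widehat{\mathbb E}Z+45(B+2)\Lambda/n .$$
For $H=\hat A$, Lemma A.1 gives $\widehat{\mathbb E}Z\le\Psi(A^\star)\le2\Lambda/n$. The two failure probabilities sum to at most $\alpha$. ∎

### A.4 Proof of Theorem 3.2

**Parity gadgets.** A *gadget with noise $\eta$* is a vector of bits whose total parity is $\operatorname{Ber}(\eta)$ and which is uniform given its parity. One bit is a coordinate of $Y$, and the others are coordinates of features. Every proper subvector is uniform.

Each block $\Gamma$ carries a gadget with one feature bit at each vertex of $\Gamma\setminus\{Y\}$. To construct it, place independent fair latent bits on the edges of a bidirected spanning tree of $\Gamma$, and let $\pi_v$ be the parity of those incident to $v$. The vector $(\pi_v)_{v\in\Gamma}$ is uniform among vectors of even parity. Let $\nu\sim\operatorname{Ber}(\eta)$ be private noise.

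- If $Y\in\Gamma$, give $Y$ the bit $\pi_Y\oplus\nu$.
- Otherwise, give $Y$ a fair bit $y$, and give one child $c\in\Gamma$ of $Y$ the bit $\pi_c\oplus y\oplus\nu$.

Every other $v\in\Gamma$ receives $\pi_v$. The parents of $Y$ also carry a gadget: they receive independent fair bits, and $Y$ receives their parity plus $\nu$.

A feature can flip its bit with probability $\epsilon$ by changing only its own mechanism. This changes the noise to $\eta+\epsilon(1-2\eta)$. *The resulting law does not depend on which feature flips its bit.*

We run independent gadgets in parallel, so that each variable is a tuple of bits. A set $I$ *decodes* a gadget if $X_I$ contains all of its feature bits. The predictor $p_I$ is a product over gadgets and is uniform on the label bits of undecoded gadgets. Define the *gain* of a predictor as the target risk of the uniform predictor minus its own target risk. A decoded gadget with source noise $\eta$ and target noise $\eta'$ contributes
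$$\log2+(1-\eta')\log(1-\eta)+\eta'\log\eta\tag{6}$$
to the gain of $I$, and an undecoded gadget contributes zero.

**Construction of the source.** Since $G$ is not union-stable, there are blocks with $\Gamma_0\subseteq\overline\Gamma_1\cup\dots\cup\overline\Gamma_r$ and $r\ge2$, such that no closure can be omitted from this cover. For $i\in[r]$, let
$$A_i=\bigcup_{j\in[r]\setminus\{i\}}\overline\Gamma_j.$$
Choose $a_i\in\Gamma_0\setminus A_i$ and $b_i\in\Gamma_i\setminus A_i$. The latter exists because $\Gamma_i\subseteq A_i$ would imply $\overline\Gamma_i\subseteq A_i$. Both vertices are features. The $a_i$ are distinct, so $r\le d$.

Place gadgets $0,\dots,r$ with noise $1/4$ on $\Gamma_0,\dots,\Gamma_r$, and a gadget $*$ with noise $1/8$ on the parents of $Y$. In addition, let every feature contain a copy of each of its parents other than $Y$. Then $X_I$ reveals exactly the bits of the set $\tilde I$, which consists of $I$ and all features with a directed path into $I$ avoiding $Y$. Loss differences are at most $(r+1)\log2+\log4\le d+3$.

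If $I$ decodes $*$, then $\tilde I\cup\{Y\}$ is ancestral. If it also decodes $1,\dots,r$, then this set contains $\overline\Gamma_1,\dots,\overline\Gamma_r$, and hence $\Gamma_0$. Therefore
$$I\text{ decodes }*,1,\dots,r\quad\Longrightarrow\quad I\text{ decodes }0.\tag{7}$$

**Construction of the targets.** Let $\delta=1/(10\sqrt n)$. Under $Q_i$, the feature $a_i$ always flips its bit in gadget $0$, and $b_i$ flips its bit in gadget $i$ with probability $2\delta$. These gadgets then have noises $3/4$ and $1/4+\delta$. At $\delta=0$, all the $Q_i$ reduce to one law $Q_0$.

Each $Q_i$ has the same support as $P$. The ancestral set $A_i$ contains no shifted vertex, so its features form a separating set. Hence $(P,Q_i)$ is admissible.

**Regret.** By (6), the contributions under $Q_0$ are
$$g\approx0.131\ \text{ for each of }1,\dots,r,\qquad g_*\approx0.316>2g,\qquad g_0\approx-0.418<-2g.$$
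Under $Q_i$, the contribution of gadget $i$ decreases by $\delta\log3$. The set $A_i$ decodes exactly $*$ and $[r]\setminus\{i\}$, so its gain under $Q_i$ is $g_*+(r-1)g$.

Consider any $I\subseteq[d]$. Suppose that it misses $*$, or decodes $0$, or decodes at most $r-2$ of the gadgets $1,\dots,r$. Then its gain under each $Q_i$ falls short of that of $A_i$ by at least $g\ge\delta$. Otherwise, by (7), it decodes $*$ and exactly $r-1$ of the gadgets $1,\dots,r$. It then falls short by $\delta\log3$ under each of the corresponding $r-1$ targets, and ties under the remaining one.

Thus all regrets are nonnegative, and every $I$ has regret at least $\delta$ under at least half of $Q_1,\dots,Q_r$. Consequently there is an $i$ such that, on samples from $Q_0$, the selector returns a set with $Q_i$-regret at least $\delta$ with probability at least $1/2$.

The bound $\operatorname{KL}(\operatorname{Ber}(a)\|\operatorname{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}$ gives $\operatorname{KL}(Q_i\|Q_0)\le16\delta^2/3$. By Pinsker's inequality,
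$$\operatorname{TV}(Q_i^{\otimes n},Q_0^{\otimes n})\le\sqrt{8/300}<1/6.$$
The same event therefore has probability at least $1/3$ on samples from $Q_i$. ∎

### A.5 Proofs of Proposition 3.3 and Corollary 3.4

**Counting candidates.** Let $\Gamma\not\subseteq\operatorname{An}(Y)$ be a block. By union stability, the closures that do not contain $\Gamma$ jointly miss some vertex $v(\Gamma)\in\Gamma$. One of these closures is $\operatorname{An}(Y)$, so $v(\Gamma)$ is a feature.

If $v(\Gamma)=v(\Gamma')$, then each block lies in the closure of the other. The closures then coincide, and both blocks are the district of this vertex in the common closure. Hence there are at most $d$ such blocks.

Each candidate is the union of $\operatorname{An}(Y)$ and the closures of some of these blocks. After redundant blocks are removed, at most $w$ remain. Thus $M\le(d+1)^w$.

**Lower bound.** Take $\Gamma_1,\dots,\Gamma_w$ as in the definition of $w$, and let $\delta=1/(12\sqrt n)$. Place a gadget with noise $1/2-\delta$ on each block, with no copying. Loss differences are at most $w|\log(1-2\delta)|\le w/\sqrt n$.

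For $\omega\in\{0,1\}^w$, define $Q_\omega$ by letting $v(\Gamma_j)$ flip its bit in gadget $j$ whenever $\omega_j=1$. Let
$$\kappa(x)=\operatorname{KL}\big(\operatorname{Ber}(\tfrac12+x)\,\|\,\operatorname{Ber}(\tfrac12)\big)\ge2x^2.$$
The set $\operatorname{An}(Y)\cup\bigcup_{\omega_j=0}\overline\Gamma_j$ contains no shifted vertex and decodes exactly the unflipped gadgets. For uniform $\omega$, the best separating set therefore has expected gain at least $w\kappa(\delta)/2$.

No algorithm has larger expected gain than the Bayes predictive distribution. The features of a new sample are independent of its gadget parities, and given the features, the label is in bijection with these parities. The Bayes rule predicts independent parities with biases $\delta m_j$, where $m_j=\mathbb E[(-1)^{\omega_j}\mid\text{data}]$. Since $\kappa$ is even, convex and zero at zero, its expected gain is
$$\sum_j\mathbb E\,\kappa(\delta m_j)\le\kappa(\delta)\sum_j\mathbb E|m_j|.$$
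By Pinsker's inequality,
$$\mathbb E|m_j|=\operatorname{TV}\big(\operatorname{Ber}(\tfrac12-\delta)^{\otimes n},\operatorname{Ber}(\tfrac12+\delta)^{\otimes n}\big)\le\sqrt{17n\delta^2/2}<\tfrac14 .$$
The average regret is thus at least $w\kappa(\delta)/4\ge w/(288n)$. ∎

**Proof of Corollary 3.4.** In the union-stable case, $M\ge2$ implies $w\ge1$, and the claim follows from Theorem 3.1 and Proposition 3.3. Otherwise, Theorem 3.2 gives the lower bound $1/(30\sqrt n)$. Empirical risk minimization over $\mathcal C$ has expected regret at most $B\sqrt{2\log M/n}$ by Hoeffding's maximal inequality. ∎

### A.6 Proofs of Theorem 4.1 and Corollary 4.2

Write $e_I=Y-h_I(X)$ and $r_I=R_P(h_I)$. Let $\varepsilon_v=a_v^\top V=V_v-\sum_ub_{vu}V_u$. Under $Q$, we have $\varepsilon_v=U_v$ for $v\notin S$.

**The benchmark.** This step follows [1]. Let $I$ be separating, and write $e_I=\sum_vc_v\varepsilon_v$. The coefficients depend only on the second moments of $P$. In the Gaussian model with these moments, shifting the mean of $U_v$ for $v\in S$ preserves the law of $Y$ given $X_I$, and hence preserves $\mathbb Ee_I=0$. So $c_v=0$ on $S$, and $R_Q(h_I)=r_I$. The minimum $R^\star$ is therefore attained at a maximal separating set $A\setminus\{Y\}$. We take $A^\star=A^\circ$, which has the same predictor by the next formula.

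For ancestral $A\ni Y$, the source precision matrix of $V_A$ is $\sum_{v\in A}a_va_v^\top/\sigma_v^2$. Reading off its $Y$-row gives
$$e_A=\frac1{\tau_A}\sum_{v\in A}\frac{a_{vY}\,\varepsilon_v}{\sigma_v^2},\qquad\tau_A=\sum_{v\in A}\frac{a_{vY}^2}{\sigma_v^2},\qquad r_A=\frac1{\tau_A}\le\sigma_Y^2 .$$
Only $Y$ and its children contribute to these sums.

**Adding an invariant set.** Let $F\in\mathcal C$, and put $H=F\cup A^\star$, $\theta=\tau_F/\tau_H\in(0,1]$ and $q=R_Q(h_F)$. Then $e_H=\theta e_F+\zeta$, where $\zeta$ involves only the children of $Y$ in $A^\star\setminus F$. These are unshifted, and their noises are independent of $V_F$ because $F$ is ancestral. Thus $\zeta$ is centered and independent of $e_F$ under $Q$, with variance $(\tau_H-\tau_F)/\tau_H^2=\theta(1-\theta)r_F$. It follows that
$$\begin{aligned}R_Q(h_F)-R_Q(h_H)&=(1-\theta)\big[(1+\theta)q-\theta r_F\big],\\ \|h_H-h_F\|_Q^2&=(1-\theta)\big[(1-\theta)q+\theta r_F\big].\end{aligned}$$
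Three times the first bracket minus the second is $(2+4\theta)q-4\theta r_F$. Hence
$$q\ge\tfrac23r_F\quad\Longrightarrow\quad R_Q(h_H)+\tfrac13\|h_H-h_F\|_Q^2\le R_Q(h_F).\tag{8}$$

**Concentration.** For linear forms $f,g$ in $V$, condition (2) gives $\|fg\|_{\psi_1}\le K^2\|f\|_Q\|g\|_Q$. By Bernstein's inequality [17, Theorem 2.8.1], if $n\ge\Lambda$, then with probability at least $1-2e^{-\Lambda}$,
$$|\widehat{\mathbb E}fg-\mathbb E_Qfg|\le\delta\|f\|_Q\|g\|_Q,\qquad\delta=C_0K^2\sqrt{\Lambda/n},$$
where $C_0$ is universal. Apply this to $e_I^2$, $e_I(e_J-e_I)$ and $(e_J-e_I)^2$, for all pairs $(I,J)$ of the form $(F,F\cup A^\star)$ or $(A^\star,E\cup F)$. These at most $6M^2$ bounds hold together with probability at least $1-\alpha$. We work on this event and choose $C$ so that $\delta\le1/110$.

The set $A^\star$ survives the initial screening, and every survivor $F$ satisfies $\frac23r_F\le R_Q(h_F)\le\frac43r_F$. For such $F$, put $g=e_{F\cup A^\star}-e_F$. By (8), the corresponding term of $\Psi(A^\star)$ is
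$$\widehat{\mathbb E}\big[2e_Fg+\tfrac76g^2\big]\le-\big(\tfrac16-\tfrac76\delta\big)\|g\|_Q^2+2\delta\|e_F\|_Q\|g\|_Q\le7\delta^2\|e_F\|_Q^2\le10\delta^2\sigma_Y^2 .$$
Now put $g=e_{\hat A}-e_{A^\star}$. Lemma A.1 yields
$$\begin{aligned}10\delta^2\sigma_Y^2&\ge\widehat{\mathbb E}\big[2e_{A^\star}g+\tfrac{55}{54}g^2\big]\\&\ge R_Q(h_{\hat A})-R^\star+\tfrac1{108}\|g\|_Q^2-2\delta\sigma_Y\|g\|_Q\\&\ge R_Q(h_{\hat A})-R^\star+\tfrac1{216}\|g\|_Q^2-216\,\delta^2\sigma_Y^2 .\end{aligned}$$
This proves Theorem 4.1. ∎

**Proof of Corollary 4.2.** Under an additive shift, $\|f\|_Q\ge\|f\|_P$ for every linear form $f$, since $U$ is centered and independent of $W$. So either $h_{\hat A}=h_{A^\star}$, or $\|h_{\hat A}-h_{A^\star}\|_Q^2\ge\gamma$. In the second case, the distance term in Theorem 4.1 exceeds the remainder once $C'$ is large enough. The sample size condition of that theorem holds because $\gamma\le4\sigma_Y^2$. ∎

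### A.7 Proof of Proposition 4.3

In each part we construct two targets, or two mixtures of targets, whose sample laws are within total variation $1/2$. Every feature set will have regret $\Omega(\delta)$ under at least one of the two, where $\delta$ is a small constant multiple of $n^{-1/2}$. The two error probabilities then sum to at least $1/2$, which proves the claim.

**Part 1.** In the source, let $Y\sim\mathcal N(0,1)$ and
$$X_1=Y+W+U_1,\qquad X_2=Y-W+U_2,$$
where $W,U_1,U_2$ are independent $\mathcal N(0,\frac12)$ variables. Then $h_{\{j\}}=X_j/2$ and $h_{\{1,2\}}=\frac25(X_1+X_2)$.

Under $Q_j$, reverse the sign of $W$ in the equation of $X_j$, and rescale $U_j$ to have variance $\frac12+\delta$. The set $\{3-j\}$ is separating and has risk $1/2$. The sets $\{j\}$, $\{1,2\}$ and $\emptyset$ have risks $\frac12+\frac\delta4$, at least $\frac{13}{25}$, and $1$, respectively.

At $\delta=0$, the two targets are the same nondegenerate Gaussian law. Their covariances differ by $O(\delta)$, so $\operatorname{KL}(Q_1\|Q_2)=O(\delta^2)$.

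**Part 2.** The features are $Z$ and $J_j,O_j,T_j$ for $j=1,2$. The edges are
$$Z\to J_j,\quad Z\to O_j,\quad Y\to J_j,\quad Y\to T_j,\quad J_j\to O_j\to T_j .$$
In the source, $Y\sim\operatorname{Ber}(1/65)$, $Z=(Z_0,Z_1)$ is uniform on $[N]\times\{0,1\}$, and the $J_j,O_j$ are fair bits, all independent. The test $T_j$ reads "off" if $O_j=0$. Otherwise it is positive with probability $1$ if $Y=1$, and with probability $1/4$ if $Y=0$.

Thus $h_I=0$ if $I$ contains a negative test. Otherwise $h_I$ equals $1/65$, $1/17$ or $1/5$, according as $I$ contains zero, one or two positive tests.

Given $\xi,\xi':[N]\to\{0,1\}$, define the target $Q_j^{\xi,\xi'}$ by
$$O_{3-j}=\xi(Z_0)\oplus Z_1,\qquad J_j=Y\oplus\xi'(Z_0),\qquad O_j=J_j\oplus\xi'(Z_0)\oplus\xi(Z_0)\oplus Z_1,$$
and raise the false-positive probability of $T_j$ to $1/4+\delta$. The set $\{Z,J_{3-j},O_{3-j},T_{3-j}\}$ is separating. Each of $O_1,O_2$ is fair and independent of $Y$, but $O_1\oplus O_2=Y$.

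At $\delta=0$, the risks are as follows for all $\xi,\xi'$.

| Tests in $I$ | $65\,R_Q(h_I)$ |
|---|---|
| none | $\frac{64}{65}\approx0.985$ |
| one | $\frac12\big(\frac{64}{65}+\frac{16}{17}\big)\approx0.963$ |
| both | $\frac{256}{289}+\frac12\big(\frac{64}{4225}+\frac4{25}\big)\approx0.973$ |

Increasing $\delta$ raises the risk of sets containing $T_j$ and leaves the others unchanged. If $T_j$ is the only test in $I$, the increase is $32\delta/(65\cdot289)$. Hence every $I$ has regret $\Omega(\delta)$ for at least one $j$, whatever $\xi,\xi'$ are.

Draw $\xi,\xi'$ uniformly at random. Conditionally on distinct sampled values of $Z_0$, the remaining coordinates of the samples are i.i.d. In each sample, $Z_1,J_1,J_2,O_1$ are independent fair bits, independent of $Y$, and $O_2=O_1\oplus Y$. The two values of $j$ then differ only in the false-positive probabilities, which gives a divergence $O(\delta^2)$ per sample. The two mixtures are therefore within total variation $n^2/N+O(\delta\sqrt n)$. Taking $N=4n^2$ completes the proof. ∎
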